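# Termination of the Cohen–Megiddo Flow Iteration Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen and Megiddo approximate a maximum generalized circulation by repeating one step: price each edge at the reciprocal of its residual capacity, serve each demand along a cheapest augmenting path, and scale the resulting flow until an edge is saturated. The error falls geometrically. We ask whether this iteration, run without rounding, ever reaches an optimal flow.

For an ordinary network with integer capacities and one demand node it does, after polynomially many iterations. We show that a second demand node, or a single edge of multiplier 1/2, makes the question undecidable. In both cases the network is fixed and planar, the input consists only of integer capacities, and ties between paths may be broken arbitrarily. It follows that termination of minimum ratio circuit canceling with maximal steps is undecidable for a fixed constraint matrix whose subdeterminants are at most 2 in absolute value. We also give networks with $m$ edges and bounded data on which the iteration bound $O(m\log\epsilon^{-1})$ is tight for all $\epsilon\le 1/2$ simultaneously.

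## 1. Introduction

In a *generalized network*, an edge $e$ turns $x$ units of flow at its tail into $a_ex$ units at its head. The *generalized circulation problem* specifies capacities on the edges and demands at the nodes, and asks for the largest $t$ such that $t$ times every demand can be delivered.

Cohen and Megiddo [4] approached this problem through a sequence of uncapacitated ones, in which the cost of an edge is the reciprocal of its residual capacity. On a network with $m$ edges, each iteration recovers at least a $1/m$ fraction of the value still missing. Hence $O(m\log\epsilon^{-1})$ iterations give relative error $\epsilon$, and for rational data the optimal value can be recovered once the error is small enough. Their analysis does not say whether the iteration itself ever arrives at the optimum.

We prove that no algorithm can tell. On one fixed network the iteration simulates a universal machine, and it reaches an optimal flow exactly when the machine halts. This is consistent with the bounds of [4], because the computation takes place in residual capacities that tend to zero. To our knowledge, it is the first undecidability result for the termination of an augmenting path method.

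The proof has three parts. First, reciprocal costs can force a list of augmentations to be made in cyclic order, since using an edge makes it more expensive than the others. Second, the edges that keep this order must shrink along with the error. Their capacities must therefore equal *exactly* the total flow that an infinite computation will send through them, and we have to write these numbers down in advance. We encode the computation so that all such totals telescope. Third, when the machine halts, it saturates the only part of the network that can divide by two. An integrality argument then ends the run.

Section 2 states the results and reviews earlier work. Section 3 introduces transfer programs, realizes them as networks, and settles the rate of convergence. Section 4 simulates a counter machine by a transfer program. Section 5 treats circuit canceling, and Section 6 contains concluding remarks.

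## 2. The termination problem

**Definition 2.1** A *network* is a digraph, possibly with parallel edges, with multipliers $a_e>0$, finite capacities $c_e\ge0$, a *source* $s$, and demands $b_v\ge 0$ for $v\ne s$. Flow need not be conserved at $s$.

i. Each edge $e=(p,q)$ is paired with an *opposite* edge $e'=(q,p)$ of multiplier $1/a_e$. *Sending* $x$ units along $e$ lowers $c_e$ by $x$ and raises $c_{e'}$ by $a_ex$. An opposite edge has initial capacity $0$ unless we say otherwise.

ii. An *augmenting path* to $v$ uses edges of positive current capacity. It is either a simple path from $s$ to $v$, or a flow-generating cycle together with a simple path from it to $v$, both avoiding $s$.

iii. The network is *ordinary* if all multipliers are $1$.

The formulation in [4] has no source. There, a loop at $s$ with multiplier $2$ and infinite capacity, and hence cost zero, plays the same role.

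**Algorithm 2.2** [The Cohen–Megiddo iteration] Start with $t=0$ and repeat:

i. Give each edge with $c_e>0$ the cost $1/c_e$ per unit of entering flow. For each $v$ with $b_v>0$, deliver $b_v$ along a cheapest augmenting path. Let $\boldsymbol x$ be the sum of these flows. If some such $v$ has no augmenting path, stop.

ii. Let $\rho$ be the largest number with $\rho\boldsymbol x\le\boldsymbol c$. Send $\rho\boldsymbol x$ and add $\rho$ to $t$.

By the result of Adler and Cosares [1], $\boldsymbol x$ is a minimum cost uncapacitated flow meeting the demands. The algorithm stops exactly when $t$ equals the optimal value $t^*$. A *run* is an execution with any choice among equally cheap paths.

One case is easy. Suppose the network is ordinary, the capacities are integers, and there is one demand node, of demand $1$. Then $t$ and $t^*$ are integers. Each iteration multiplies $t^*-t$ by at most $1-1/m$ [4], so every run stops within $O(m\log(t^*+2))$ iterations. Our main theorem concerns the two smallest departures from this case.

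We fix a two-counter machine $\mathcal M$ for which it is undecidable whether $\mathcal M$ halts when started with counters $(\nu,0)$. Such a machine exists by Minsky [12].

**Theorem 2.3** *There is a fixed planar graph, with fixed multipliers and demands, of each of the following kinds:*

(A) *it is ordinary and has two demand nodes, each of demand $1$;*

(B) *it has one demand node, of demand $1$, and all multipliers are $1$ except for one edge of multiplier $1/2$ and its opposite.*

*For either graph, one can compute from $\nu$ integer capacities with the following property. If $\mathcal M$ halts on $\nu$, every run of Algorithm 2.2 is finite. Otherwise there is exactly one run, and it is infinite.*

Thus termination is undecidable for every tie-breaking rule. Moreover, no computable function of the capacities bounds the length of the finite runs, since such a bound would decide whether $\mathcal M$ halts.

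**Theorem 2.4** *For every $N\ge1$ there is a network with $O(N)$ edges, one demand node, multipliers in $\{1/2,1,2\}$, and integer capacities at most $9$, on which every run has $t=(1-2^{-n})t^*$ after $2Nn$ iterations, for all $n\ge 0$.*

Infinite augmentation sequences go back to Ford and Fulkerson [9]; see also Zwick [17] and Backman and Huynh [3]. Queyranne [13] showed that even maximum capacity augmentation can run forever. All of these examples need irrational capacities.

The closest earlier work is by McCormick and Shioura [11]. They studied the minimum ratio rule of Wallacher [15], which uses the same reciprocal weights as Algorithm 2.2. They showed that it converges geometrically, but is not strongly polynomial and need not be finite. A separate line of work shows that predicting the course of a finite algorithm can be hard [2, 7, 8]. Table 1 summarizes these results.

| Reference | Method | Result |
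|---|---|---|
| [9, 17] | arbitrary augmenting paths | infinite runs, irrational data |
| [13] | maximum capacity paths | infinite runs, irrational data |
| [11] | minimum ratio canceling | no iteration bound in terms of the dimension alone |
| [7] | successive shortest paths, simplex | predicting the run is NP-hard |
| [2, 8] | certain simplex rules | predicting the run is PSPACE-complete |
| this paper | Algorithm 2.2, minimum ratio canceling | termination is undecidable, integer capacities |

Table 1: Negative results on augmentation methods

## 3. Transfer programs

**Definition 3.1** A *transfer program* has *registers* $i=1,\dots,R$, *steps* $j=1,\dots,T$, and numbers $\sigma_{ij}$, where $\sigma_{1j}\in\{1,0,-2\}$ and $\sigma_{ij}\in\{1,0,-1\}$ for $i>1$.

i. Step $j$ *fills* register $i$ if $\sigma_{ij}>0$ and *drains* it if $\sigma_{ij}<0$. Register $1$ is called the *divider*.

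ii. A *state* consists of rational *contents* $r_i\ge0$ and rational *budgets* $d_j\ge0$.

iii. The *length* of step $j$ is the largest $\rho\le d_j$ such that $r_i+\rho\sigma_{ij}\ge0$ for all $i$. *Executing* the step adds $\rho\sigma_{ij}$ to each $r_i$ and subtracts $\rho$ from $d_j$.

iv. A *period* executes steps $1,\dots,T$ in order.

### 3.1. The network of a program

Fix a program, an initial state with $D=\sum_jd_j>0$, and positive integers $w_1,\dots,w_T$. The network is a series of $R$ *stages*, one per register. Stage $i$ leads from $s_{i-1}$ to $s_i$ and has two further nodes $u_i,v_i$. The source is $s_0$, and $s_R$ has demand $1$. The *register edge* $(u_i,v_i)$ has capacity $r_i$, and its opposite has capacity $3D$.

The two kinds of network differ only in stage 1. Kind (A) has an extra node $s'$ of demand $1$. Kind (B) has an extra node $v'$ and a *lossy edge* $(v_1,v')$ of multiplier $1/2$ and capacity $3D$. Define *heights* by
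$$h(s_i)=3i,\qquad h(u_i)=h(v_i)=3i-2,\qquad h(v')=2,\qquad h(s')=3 .$$

A *chain* $p\Rightarrow q$ of step $j$ and *rate* $\mu$ is a path from $p$ to $q$ through new nodes. It has $\mu\,(h(q)-h(p))\,w_j$ edges, each of multiplier $1$ and capacity $\mu d_j$. Table 2 lists the chains. In kind (A), each step with $\sigma_{1j}\ne-2$ also has a chain $s_0\Rightarrow s'$. All rates are $1$ except where indicated.

| $\sigma_{ij}$ | Chains of step $j$ in stage $i$ | Other edges on route $j$ |
|---|---|---|
| $0$ | $s_{i-1}\Rightarrow s_i$ | none |
| $1$ | $s_{i-1}\Rightarrow v_i$, $\ u_i\Rightarrow s_i$ | one unit on $(v_i,u_i)$ |
| $-1$ | $s_{i-1}\Rightarrow u_i$, $\ v_i\Rightarrow s_i$ | one unit on $(u_i,v_i)$ |
| $-2$, kind (A) | $s_0\Rightarrow u_1$ of rate 2, $\ v_1\Rightarrow s_1$, $\ v_1\Rightarrow s'$ | two units on $(u_1,v_1)$ |
| $-2$, kind (B) | $s_0\Rightarrow u_1$ of rate 2, $\ v'\Rightarrow s_1$ | two units on $(u_1,v_1)$ and $(v_1,v')$ |

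Table 2: Chains and routes

Each stage arises from a subgraph of $K_4$ by duplicating and subdividing edges, and consecutive stages share one node. Hence the graph is planar.

*Route $j$* is the flow that sends through each chain of step $j$ its rate, together with the flows in the last column of the table. It meets the demands, and its support is a tree directed away from $s_0$. Sending $\rho$ times route $j$ changes the register edges and the chains exactly as step $j$ changes the contents and the budgets. As long as only routes have been used, we may therefore speak of the state of the network.

In such a state $t+\sum_jd_j=D$. The edges of initial capacity $3D$ still have capacity at least $3D-2t>2d_j$. Hence the largest feasible multiple of route $j$ is the length of step $j$.

Define the *price* of step $j$ as $\kappa_j=w_j/d_j$, with $\kappa_j=\infty$ if $d_j=0$. One unit of flow through a chain $p\Rightarrow q$ of step $j$ costs $(h(q)-h(p))\kappa_j$.

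**Proposition 3.2** *Suppose step $j$ has length $\rho>0$ in the current state, and put $\Delta=(R+1)/\rho$. If $\kappa_j>\Delta$ and $\kappa_k>\kappa_j+\Delta$ for all $k\ne j$, then route $j$ is the unique minimum cost flow meeting the demands. In particular, the next iteration executes step $j$.*

*Proof:* All costs are positive, so an optimal flow never uses both an edge and its opposite. We may thus treat each chain as a single edge.

Given potentials $\pi$ with $\pi(s_0)=0$, the reduced cost of an edge $e=(p,q)$ is $\mathrm{cost}(e)+\pi(p)-a_e\pi(q)$. We construct $\pi$ so that the reduced cost is zero on route $j$ and positive elsewhere. This suffices, since the demands determine the flow on a tree.

Put $\pi=\kappa_jh+\theta$. At $s_0$ and at nodes off the route, set $\theta=0$. On the route, determine $\theta$ by making the reduced costs zero. Then $\theta$ does not change along a chain of the route. A register edge or its opposite that carries $\mu$ units has capacity at least $\mu\rho$, so it raises $\theta$ by at most $1/(\mu\rho)$. If the route uses the lossy edge, then $h(v')=2h(v_1)$ gives
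$$\theta(v')=2\bigl(\theta(v_1)+\mathrm{cost}(v_1,v')\bigr)\le 2/\rho .$$
Thus $0\le\theta\le\Delta$ everywhere. There are four types of edges off the route.

i. A chain of a step $k\ne j$ has reduced cost at least $\kappa_k-\kappa_j-\Delta>0$.

ii. A chain traversed backwards descends in height, so its reduced cost is at least $\kappa_j-\Delta>0$.

iii. The opposite $e'$ of a route edge $e$ has reduced cost $\mathrm{cost}(e')+\mathrm{cost}(e)/a_e>0$.

iv. Any remaining edge $e=(p,q)$ belongs to a register pair or to the lossy pair, and the route uses neither edge of that pair. Both ends have $\theta=0$. Indeed, the only such end that can lie on the route is $v_1$ when $\sigma_{1j}=1$, and it is then reached by a chain from $s_0$. Since $h(p)=a_eh(q)$, the reduced cost equals the cost, which is positive. ∎

**Proposition 3.3** *Suppose the network reaches a state in which $d_j=0$ for every step that fills or drains the divider. Then every continuation of the run is finite.*

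*Proof:* Let $Z$ consist of $u_1$, $v_1$, the node $v'$ if present, and the inner nodes of the chains incident with these nodes. All those chains are saturated. Hence every edge of positive capacity that leaves $Z$ enters $s_0$. No augmenting path to a demand node can meet $Z$, so this remains true in all later iterations.

Outside $Z$ all multipliers are $1$, so the augmenting paths are simple paths from $s_0$. In kind (A), deleting $Z$ and $s_0$ separates $s'$ from $s_R$, so the two paths are edge-disjoint. In both kinds $\boldsymbol x$ is therefore a $0/1$ vector, and $\rho$ is one of the current capacities.

Let $Q$ be a common denominator of the current capacities. They remain multiples of $1/Q$, and each iteration raises $t$ by at least $1/Q$. Since $t^*$ is finite, the run stops. ∎

### 3.2. Enforcing the cyclic order

Assign to each step a *nominal length* $\ell_j\in\{1/2,1,2\}$, and from now on take
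$$w_j=16\,\ell_j\,(R+1)(8T+j).$$

**Proposition 3.4** *Let $L>0$. Suppose the current state satisfies*
$$|d_j-2\ell_jL|\le \frac{L}{40T}\qquad(j=1,\dots,T),$$
*and in the period of the program that starts from this state, every step $j$ has length at least $\ell_jL/2$. Then the next $T$ iterations of Algorithm 2.2 execute this period.*

*Proof:* Measure prices in units of $8(R+1)/L$. The price of step $j$ is then $(8T+j)\cdot2\ell_jL/d_j$. Until the step is executed, this differs from $8T+j$ by at most $9T/(40T-1)<1/4$. Afterwards
$$\frac{d_j}{2\ell_jL}\le1+\frac1{40}-\frac14<\frac45,$$
so the price exceeds $10T\ge 9T+1$.

Suppose steps $1,\dots,j-1$ have been executed. The price of step $j$ is more than $1/2$, and every other price exceeds it by more than $1/2$. The length of step $j$ is at least $L/4$, so $\Delta$ is at most $1/2$ in these units. Proposition 3.2 applies. ∎

### 3.3. The rate of convergence

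Consider the program with two registers and two steps in which step 1 drains register 2 and fills the divider, and step 2 drains the divider and fills register 2. Take contents $(0,1)$, budgets $(2,1)$, and nominal lengths $(1,1/2)$.

With $L=2^{-n}$, period $n$ starts with contents $(0,L)$ and budgets $(2L,L)$, and its steps have lengths $L$ and $L/2$. By Proposition 3.4, Algorithm 2.2 runs forever on this network.

*Proof of Theorem 2.4:* Take the network of kind (B) for this program. Replace each of its two stages by $N$ parallel copies that share only their end nodes. We claim that every run executes step 1 once in each copy, then step 2 once in each copy, and so on.

Suppose that in each stage the same positive number of copies are waiting to execute step $j$, and the others have just executed it. Use the potentials of Proposition 3.2 at the shared nodes and in the waiting copies. Put $\theta=0$ inside the other copies. By the proof of Proposition 3.4, all prices in those other copies exceed $\kappa_j+\Delta$. The same four cases now show that the edges of zero reduced cost are exactly the route edges of the waiting copies, and that all other reduced costs are positive.

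A cheapest augmenting path therefore picks one waiting copy in each stage and executes step $j$ there. This proves the claim.

After $2Nn$ iterations, $t=3N(1-2^{-n})$. The chains entering $s_2$ have total initial capacity $3N$, so $t^*=3N$. ∎

## 4. Simulating a counter machine

We will apply Proposition 3.4 in period $n$ with $L=2^{-n}$. For this to be possible forever, the initial budget of each step must be the sum of all its future lengths. We first put the computation of $\mathcal M$ in a form for which such sums are known.

### 4.1. A recurrence with predictable sums

Write $z^+$ for the coordinatewise positive part of $z$. The following simulation is of a standard type [10, 14]. We include a proof because we need to control the denominators.

**Proposition 4.1** *There are a square matrix $W$ with $2W$ integral, a coordinate $H$, and a rational vector $X_0$ computable from $\nu$, such that the sequence $X_{k+1}=(WX_k)^+$ has the following properties. All coordinates lie in $[0,1]$, $X_k(H)\in\{0,1\}$, and $X_0(H)=0$. Moreover, $X_k(H)=1$ for some $k$ if and only if $\mathcal M$ halts on $\nu$. Neither $W$ nor $H$ depends on $\nu$.*

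*Proof:* We may assume that each state $q$ of $\mathcal M$ tests a counter $i(q)$ for zero. Each of its two branches names the next state and changes each counter by at most one, never below zero. The halting state loops and is not the initial state.

Represent a counter value $k$ by $\xi=2^{-k}$, so that a branch multiplies $\xi$ by $1/2$, $1$ or $2$. A configuration consists of $\xi_1,\xi_2$, an indicator $\chi_q$ for each state, and a coordinate $\iota=1$. Four layers compute the next configuration. Each layer also copies the values needed later.

i. Compute the zero flags $\zeta_i=(2\xi_i-\iota)^+$.

ii. For each $q$, compute the branch indicators $(\chi_q+\zeta_{i(q)}-\iota)^+$ and $(\chi_q-\zeta_{i(q)})^+$. Exactly one branch indicator is $1$, and the rest are $0$.

iii. Compute the new state indicators as sums of branch indicators. For each counter $i$ and each $\phi\in\{1/2,1,2\}$, compute $(\phi\xi_i-2\iota+2\Sigma)^+$, where $\Sigma$ sums the indicators of the branches that multiply $\xi_i$ by $\phi$.

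iv. Add the three values for counter $i$ to obtain the new $\xi_i$.

Let $X$ have one block for the input of each layer, and let $W$ map each block to the next, cyclically. The vector $X_0$ holds the initial configuration in its first block and is zero elsewhere. Let $H$ be the indicator of the halting state in the first block. ∎

Let $B$ be the largest absolute row sum of $W$, and let $\eta>0$ be a rational number to be fixed later. We follow each vector of the computation by its negative and then by zero. Precisely, put $y_{-4}=0$ and $\beta_{-4}=0$, and for $k\ge-1$ put
$$(y_{3k},\,y_{3k+1},\,y_{3k+2})=\eta\,8^{-k}\,(X_{k+1},\,-X_{k+1},\,0),$$
$$(\beta_{3k},\,\beta_{3k+1},\,\beta_{3k+2})=\eta\,8^{-k}\,(B,\,0,\,0).$$
These sequences obey a single recurrence, the same for every $n$. In it, a scalar added to a vector is added to every coordinate.

**Proposition 4.2** *For all $n\ge0$ we have $\beta_n=\beta_{n-3}/8$ and $y_n=z_n^+-\beta_{n-1}$, where*
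$$z_n=\tfrac18W(y_{n-3}+y_{n-4})-y_{n-1}+\beta_{n-1}-\beta_{n-2}.$$

*Proof:* The statement about $\beta$ is immediate. For $k\ge 0$ put $V=\eta8^{-k}WX_k$. Then $y_{3k}=V^+$, and every coordinate of $V$ is at most $\beta_{3k}$ in absolute value. Substitution gives
$$z_{3k}=V,\qquad z_{3k+1}=\beta_{3k}-V^+\ge0,\qquad z_{3k+2}=V^+-V-\beta_{3k}\le0 .$$
The corresponding values of $z_n^+-\beta_{n-1}$ are $V^+$, $-V^+$ and $0$. ∎

A *form* is a fixed rational linear combination of the numbers $\beta_{n-i}$ and the coordinates of $y_{n-i}$, for $0\le i\le4$. We regard it as a sequence indexed by $n\ge0$. By Proposition 4.2, the coordinates of both $z_n$ and $z_n^+$ are forms. Thus the next proposition covers the input and the output of the only nonlinear operation.

**Proposition 4.3** *For each form $\delta$ there is a sequence $\hat\delta$, depending linearly on the coefficients of $\delta$, such that*
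$$\delta_n=\hat\delta_n-\hat\delta_{n+1},\qquad |\delta_n|,\ |\hat\delta_n|\le C\eta\,2^{-n}.$$
*The constant $C$ depends on the form but not on $\eta$, $\nu$ or $n$. The number $\hat\delta_0$ is rational and computable from $\eta$ and $\nu$.*

*Proof:* Let $\hat y_n=y_n$ if $n\equiv1\pmod 3$, and $\hat y_n=0$ otherwise. Let $\hat\beta_n=\sum_{k\ge n}\beta_k$, which is a geometric series. Then $y_n=\hat y_n-\hat y_{n+1}$ and $\beta_n=\hat\beta_n-\hat\beta_{n+1}$. All four sequences are $O(\eta2^{-n})$, uniformly in $\nu$. Obtain $\hat\delta$ by substituting $\hat y,\hat\beta$ for $y,\beta$ in $\delta$. ∎

Let $x_n$ be the vector that lists
$$0,\qquad y_{n-i}/4^i\quad(1\le i\le4),\qquad \beta_{n-i}/4^i\quad(1\le i\le3).$$
Since $2W$ is integral, $\beta_n$ and the coordinates of $z_n$ are integer combinations of the coordinates of $x_n$. Hence a fixed circuit of additions, subtractions and positive parts computes $y_n$ and $4x_{n+1}$ from $x_n$. It takes positive parts only of coordinates of $z_n$, so every value in the circuit is a form.

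### 4.2. The program

Throughout period $n$ we write $L=2^{-n}$. A step *carries* the number $\delta$ if its length is $L+\delta$. Suppose we have a step $o$ that carries $0$. We extend a program by the following operations, each of which uses new, empty registers and appends new steps. In describing them we ignore the budgets and assume that all carried numbers lie in $[-L/2,L/2]$. Both points are checked below.

**Copy.** Fill a register at step $a$ and drain it at a new step. The new step has the same length as $a$.

**Load.** Given two lists of steps, append copies of the steps in the first list and then of those in the second. Fill a register at the former copies and drain it at the latter. The register then holds the difference of the two total lengths. We use this only when the difference is nonnegative, so that none of the copies is shortened.

**Sum and difference.** Load a register from the lists $(a,b)$ and $(o)$, and drain it at a new step. That step carries the sum of the numbers carried by $a$ and $b$. The lists $(a,o)$ and $(b)$ give the difference.

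**Positive part.** Suppose $a$ carries $z$. Fill one register at $a$ and another at $o$, and drain both at one new step. This step carries $\min(z,0)=z-z^+$ and leaves the contents $z^+$ and $z^+-z$. Fill both registers at a new copy of $o$, and then drain each at a new step of its own. These two steps carry $z^+$ and $z^+-z$.

Each operation leaves its registers empty, except that a load leaves its result. Let $g$ be a positive integer, to be fixed below, and set $\eta=2^{-g-1}$.

**Algorithm 4.4** [One period of the program] For each coordinate $i$ of $x_n$ there is a *memory register*, which holds $L+x_n(i)$ at the start of the period. All other registers start empty.

i. Drain each memory register at a step of its own. The step for the coordinate that is always $0$ is $o$.

ii. Evaluate the circuit, obtaining steps that carry $y_n(H)$ and the numbers $4x_{n+1}(i)$.

iii. By $g$ doublings, obtain a step that carries the *alarm* $\alpha_n=2^gy_n(H)$.

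iv. For each $i$, load an *output register*. The first list has the step carrying $4x_{n+1}(i)$ once and the alarm step six times. The second list has $o$ five times. The register then holds $2L+4x_{n+1}(i)+6\alpha_n$.

v. For each $i$, append four steps, each of which drains one register and fills another:
$$\text{output}\to\text{divider},\quad\text{divider}\to\text{temporary},\quad\text{temporary}\to\text{divider},\quad\text{divider}\to\text{memory}.$$

The four steps in part v have nominal lengths $2,1,1,1/2$. All other steps have nominal length $1$.

When $\alpha_n=0$, the four steps in part v have lengths
$$2L+4x_{n+1}(i),\qquad L+2x_{n+1}(i),\qquad L+2x_{n+1}(i),\qquad L/2+x_{n+1}(i).$$
The last of these is the content needed for period $n+1$. Thus, when $\alpha_n=0$, the intended length of every step $j$ is $\ell_jL+\delta_{j,n}$ for a form $\delta_j$. For the steps of part iii and the copies of the alarm step we take the zero form.

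The set of forms that occur is finite, and their coefficients do not depend on $g$. Let $C$ be a common constant for them in Proposition 4.3. The number of steps is $T=T_0+4g$ for a constant $T_0$. We can therefore fix $g$, independently of $\nu$, so large that
$$C\eta\le\frac1{40T}.\tag{1}$$

The program, and with it the graph of each kind, is now fixed. Only the initial state depends on $\nu$. The memory registers hold $1+x_0(i)$, the other registers are empty, and the budgets are $d_j=2\ell_j+\hat\delta_{j,0}$.

**Correctness.** If $\mathcal M$ does not halt, put $n^*=\infty$. Otherwise let $k\ge 0$ be least with $X_{k+1}(H)=1$, and put $n^*=3k$. Then $\alpha_n=0$ for $n<n^*$. In period $n^*$ the alarm is $2^g\eta8^{-k}=L/2$.

**Proposition 4.5** *For every finite $n\le n^*$, the first $nT$ iterations of Algorithm 2.2 execute periods $0,\dots,n-1$. Afterwards the memory registers hold $L+x_n(i)$, the other registers are empty, and*
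$$d_j=2\ell_jL+\hat\delta_{j,n}.\tag{2}$$

*Proof:* This holds for $n=0$. Assume it for some $n<n^*$. By (1), both $|\delta_{j,n}|$ and $|\hat\delta_{j,n}|$ are at most $L/(40T)$. Hence each intended length $\ell_jL+\delta_{j,n}$ is at least $\ell_jL/2$ and is smaller than $d_j$. No budget binds, the carried numbers are in the assumed range, and the steps have their intended lengths.

By Proposition 3.4, the next $T$ iterations execute the period. The registers end as required, and the new budget of step $j$ is
$$2\ell_jL+\hat\delta_{j,n}-(\ell_jL+\delta_{j,n})=2\ell_j(L/2)+\hat\delta_{j,n+1}.\qquad∎$$

**Proposition 4.6** *If $n^*$ is finite, Algorithm 2.2 also executes period $n^*$. At its end, every step that fills or drains the divider has budget $0$.*

*Proof:* The period starts with the budgets (2). In parts i–iv, the steps that carry multiples of $y_{n^*}(H)$ for the alarm now have lengths in $[L,3L/2]$. The other steps have lengths $L+\delta_{j,n^*}$, as before. All budgets in these parts exceed $3L/2$, so none binds.

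Since $\alpha_{n^*}=L/2$, each output register then holds at least $5L-L/40$. Consider its four steps in part v. Their nominal lengths and their forms are both in the ratio $4:2:2:1$. By (2), their budgets are therefore $4d,2d,2d,d$ for some $d$, where $4d\le4L+L/40$.

The first step is thus limited by its budget, and it puts $4d$ into the empty divider. The next three steps have lengths $2d$, $2d$ and $d$. All four budgets are exhausted, and the divider is empty again for the next coordinate.

Only the steps of part v involve the divider. Every step of the period has length at least $\ell_jL/2$, so Proposition 3.4 applies. ∎

*Proof of Theorem 2.3:* Take the network of either kind for Algorithm 4.4. Its capacities are rational and computable from $\nu$. Multiply them by a common denominator. This divides all costs by one factor and multiplies all augmentations by it, so the same paths are chosen.

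If $\mathcal M$ does not halt, Proposition 4.5 determines the run and shows that it is infinite. If $\mathcal M$ halts, Propositions 4.6 and 3.3 show that every run is finite. ∎

## 5. Minimum ratio circuit canceling

Consider a linear program $\min\{\boldsymbol p^T\boldsymbol x : \boldsymbol A\boldsymbol x=\boldsymbol b,\ \boldsymbol x\ge\boldsymbol 0\}$. In this section, a *circuit* is a nonzero vector of minimal support in the kernel of $\boldsymbol A$. At a feasible point $\boldsymbol x$, *minimum ratio canceling* [15, 11] chooses a feasible improving circuit $\boldsymbol g$ that minimizes
$$\frac{\boldsymbol p^T\boldsymbol g}{\sum_{i:\,g_i<0}|g_i|/x_i},$$
and takes the maximal feasible step along it. The rule underlies Wayne's algorithm for generalized minimum cost flow [16]. Recent circuit augmentation algorithms combine it with steps of other types [5, 6].

If $\boldsymbol A$ is totally unimodular, the program is bounded, and the objective and starting point are integral, then the iterates stay integral and the method stops after polynomially many steps [11]. Allowing subdeterminants of absolute value $2$ is enough to make termination undecidable.

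**Corollary 5.1** *There are a fixed objective and a fixed matrix $\boldsymbol A$, with entries in $\{0,\pm1\}$ and all subdeterminants in $[-2,2]$, for which the following is undecidable under any tie-breaking rule. Given an integer vector $\boldsymbol x^0\ge\boldsymbol0$, does minimum ratio canceling stop when started at $\boldsymbol x^0$ with $\boldsymbol b=\boldsymbol A\boldsymbol x^0$?*

*Proof:* Use the network of kind (A). The variables are $t$ and the current capacities, and the objective is $-t$. Let $E_0$ contain one edge of each opposite pair. The equations fix $c_e+c_{e'}$ for each pair, and for each $v\ne s$ they fix
$$b_vt+\sum_{e\in E_0\text{ into }v}c_e-\sum_{e\in E_0\text{ out of }v}c_e .$$
Without the column of $t$, the matrix is totally unimodular. That column has two nonzero entries, both $1$. Expansion along it gives the bound on subdeterminants.

Scale a feasible improving circuit so that $g_t=1$. Its negative part is then a flow meeting the demands, and the denominator of the ratio is the cost of this flow in Algorithm 2.2. By minimality of the support, the flow contains no undirected cycle, so it is the sum of one path to each demand node. Conversely, the flow on a shortest path tree gives a circuit. Hence a circuit of minimum ratio consists of two cheapest paths.

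Every execution of minimum ratio canceling is therefore a run of Algorithm 2.2, and Theorem 2.3 applies. ∎

## 6. Concluding remarks

The Cohen–Megiddo iteration is finite on ordinary networks with integer capacities and one demand node. With a second demand node or one lossy edge, its finiteness cannot be decided. Cutting the iteration off and rounding is thus more than a convenience of the analysis: even the runs that reach the optimum on their own admit no computable bound on their length. Theorem 2.4 shows that the convergence estimate of [4] is the true worst case, up to a constant factor in the number of iterations.

The construction relies on the fact that costs add along a path, so that subdividing an edge raises its price without changing its capacity. It does not apply to the rule that chooses the augmentation of greatest value, which is the analogue for generalized networks of the rule studied in [13]. We leave open whether termination of that rule is decidable for rational data.
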